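\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,dsfont}

\newtheorem{Assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{center}
{\Large\textbf{Universal $L^1$ consistency and a cube-root barrier for the $k$-nearest neighbors kernel estimators}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We ask whether the $k$-nearest neighbors kernel density estimator converges in $L^1$ on the whole space $\R^p$, and how fast. For a nonnegative kernel $K$, with $k\to\infty$ and $k/n\to0$, it is strongly consistent for all densities if and only if $K$ vanishes off the open unit ball, up to null sets, and $K(u)/(1-\|u\|)$ is integrable on that ball. For the usual compactly supported kernels of any order, and any $k\sim n^a$, there is no density for which the mean error is $o(n^{-1/3})$. The rate $n^{-1/3}$ is attained in every dimension.

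\section{Introduction}

The $k$-nearest neighbors ($k$-NN) density estimator was introduced in \cite{lq65} for the uniform kernel and in \cite{moore77} for general kernels. Its pointwise and uniform consistency were studied in \cite{moore77}, and its bias and variance were expanded in \cite{mack79}. Its poor behavior in low dimensions is discussed in \cite{terrell92}. More recently, \cite{bnn24} stated uniform rates on the whole space for the density and regression estimators, with a bias term $(k/n)^{s/p}$ that improves indefinitely with the smoothness $s$ and the order of the kernel. That work assumes that the density is bounded away from zero on $\R^p$. No probability density has this property, so it leaves open what happens where the density is small.

We study this question for the $L^1$ distance, which controls the probabilities of all events. Kernel estimators with fixed bandwidth are $L^1$ consistent for all densities \cite{devroye83}. The $k$-NN estimator is usually left out of this theory, because its integral is infinite when the kernel is uniform. Thus \cite{zhao22} obtained $L^1$ rates either on a bounded support or after modifying the estimator. It is remarked in \cite[Section 2.5]{silverman86} that integrability depends on the kernel. We know of no characterization of the kernels for which the unmodified estimator is consistent in $L^1(\R^p)$, and of no lower bound on its rate that holds for every density.

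In this paper we obtain both. The characterization comes from an exact identity: a Jacobian factor turns the estimator into a probability density, for every sample. The lower bound shows that the error contains a term of order $k/n$ which neither the smoothness of the density, nor its tails, nor the order of the kernel can remove. Section \ref{est} defines the estimators, Section \ref{results} states the assumptions and the results, and Section \ref{proofs} contains the proofs.

\section{The estimators}\label{est}

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ in $\R^p\times\R$, with $\E|Y|<\infty$. The vector $X$ has law $\mu$ and density $f$. We put $r(x)=\E(Y|X=x)$ and $g=rf$. We write $\B(x,h)$ for the open Euclidean ball, $\BB=\B(0,1)$, and $v_p$ for the volume of $\BB$. The unit sphere $\Sp$ carries its surface measure $\sigma$ (counting measure if $p=1$). A kernel is an integrable Borel function $K:\R^p\to\R$ with $\int K=1$.

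For $2\le k\le n$, let $R(x)$ be the $k$th smallest of the distances $\|X_i-x\|$, $i\le n$, and let $U_i(x)=(X_i-x)/R(x)$. The $k$-NN kernel estimators are
\[
\widehat f_{n,k}(x)=\frac1{nR(x)^p}\sum_{i=1}^nK(U_i(x)),\qquad
\widehat g_{n,k}(x)=\frac1{nR(x)^p}\sum_{i=1}^nY_iK(U_i(x)).
\]
When $k=k_n$ we write $\widehat f_n$ and $\widehat g_n$. As in \cite{bnn24}, we estimate $r$ by $\widehat r_n=\widehat g_n/\max(\widehat f_n,b_n)$, where $b_n>0$ and $b_n\to0$. The mean error is
\[
J_{n,k}(f)=\E\int_{\R^p}\big|\widehat f_{n,k}(x)-f(x)\big|\,dx\in[0,\infty].
\]

The observations are almost surely distinct. In that case, off finitely many hyperplanes, the $k$th neighbor $X_{(k)}(x)$ of $x$ is unique and locally constant. With the unit vector $V(x)=(X_{(k)}(x)-x)/R(x)$, we define a corrected estimator
\[
\widetilde f_{n,k}(x)=\frac1{nR(x)^p}\sum_{i=1}^nK(U_i(x))\,\big(1-\langle U_i(x),V(x)\rangle\big).
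\]
Finally, we put
\[
\Lambda(K)=\int_{\BB}\frac{|K(u)|}{1-\|u\|}\,du .
\]

\section{Consistency and rates in $L^1$}\label{results}

We first list the assumptions. Each theorem uses only those that it names.

\subsection{Assumptions}

\begin{Assumption}\label{akn}
The integers $k_n$ satisfy $k_n\to\infty$ and $k_n/n\to0$.
\end{Assumption}

\begin{Assumption}\label{adini}
The kernel vanishes off $\BB$, and $\Lambda(K)<\infty$.
\end{Assumption}

\begin{Assumption}\label{asign}
The kernel is continuous and vanishes off $\BB$. For some $\theta\in(0,1)$, it is either positive throughout or negative throughout the shell $\{\theta<\|u\|<1\}$.
\end{Assumption}

\begin{Assumption}\label{aorder}
The kernel is bounded and, for a given integer $s\ge1$, satisfies $\int u^\beta K(u)\,du=0$ for all multi-indices with $1\le|\beta|<s$.
\end{Assumption}

\begin{Assumption}\label{asmooth}
There is a $1$-Lipschitz function $\tau:\R^p\to[0,\infty)$ such that, whenever $\tau(x)>0$, the density is of class $C^s$ on $\B(x,\tau(x))$ and satisfies on this ball
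\[
f(x)/2\le f\le2f(x),\qquad|\partial^\beta f|\le f(x)\tau(x)^{-s}\quad(|\beta|=s).
\]
We put $m(x)=f(x)\tau(x)^p$.
\end{Assumption}

\noindent The triangular, Epanechnikov and biweight kernels satisfy Assumptions \ref{adini} and \ref{asign}. So does every kernel $(1-\|u\|^2)_+\pi(\|u\|^2)$ with $\pi$ a polynomial. This family contains kernels satisfying Assumption \ref{aorder} for any $s$. Indeed, give the polynomials of degree at most $s$ the inner product $\int_\BB(1-\|u\|^2)\pi_1(\|u\|^2)\pi_2(\|u\|^2)\,du$, and let $\pi$ represent evaluation at $0$. Assumption \ref{asmooth} is used only for the upper bound. It allows $f$ to vanish, to be unbounded, or to have heavy tails.

\subsection{Main results}

Our first result is deterministic and concerns the total mass.

\begin{thm}\label{tmass}
Let $K\ge0$ vanish off $\BB$. For all distinct points $X_1,\dots,X_n$ and all $2\le k\le n$, the function $\widetilde f_{n,k}$ is a probability density, and
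\[
\frac{\Lambda(K)}{2n}\le\int_{\R^p}\widehat f_{n,k}(x)\,dx\le\Lambda(K).
\]
\end{thm}

\noindent The first assertion holds even for the uniform kernel, where $\Lambda(K)=\infty$. The same quantity $\Lambda(K)$ decides consistency.

\begin{thm}\label{tcons}
Let Assumption \ref{akn} hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{adini}, for every density $f$ and every $\varepsilon>0$ there is $c>0$ such that $P(\|\widehat f_n-f\|_1>\varepsilon)\le e^{-cn}$ for all large $n$. In particular, $\|\widehat f_n-f\|_1\to0$ almost surely.
\item[(ii)] Conversely, let $K\ge0$, and suppose that $\|\widehat f_n-f\|_1\to0$ in probability when $f$ is uniform on $\BB$. Then $\Lambda(K)<\infty$, and $K$ vanishes $\sigma$-almost everywhere on $\Sp$ and almost everywhere on $\{\|u\|>1\}$. Almost surely, replacing $K$ by $K\mathds1_\BB$ changes $\widehat f_n$ only on a null set, whatever the density.
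\end{itemize}
\end{thm}

\begin{remark}
Thus the Epanechnikov kernel is universally consistent, while the uniform and Gaussian kernels are not. Part (i) requires neither a bounded or monotone kernel nor $k_n/\log n\to\infty$. It also covers any data-driven $k$ lying between two sequences that satisfy Assumption \ref{akn}: apply it to the least favorable deterministic sequence between them and take a union bound.
\end{remark}

\noindent For the regression estimators, a first moment is enough.

\begin{thm}\label{treg}
Under Assumptions \ref{akn} and \ref{adini}, almost surely,
\[
\|\widehat g_n-g\|_1\to0\qquad\text{and}\qquad\int\min(1,|\widehat r_n-r|)\,d\mu\to0 .
\]
If $K\ge0$ and $Y$ is bounded, then $\int|\widehat r_n-r|\,d\mu\to0$ almost surely.
\end{thm}

\noindent We turn to rates. The following lower bound makes no assumption on the density.

\begin{thm}\label{tlow}
Under Assumption \ref{asign}, there are an integer $\kappa$ and a constant $c>0$, depending only on $K$, such that the following hold for every density $f$ on $\R^p$.
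\begin{itemize}
\item[(i)] If $k\ge2$ and $n\ge\kappa k$, then $\displaystyle\max_{k\le\ell\le\kappa k}J_{n,\ell}(f)\ge k/n$.
\item[(ii)] If Assumption \ref{akn} holds and $k_{n+1}/k_n\to1$, then
\[
\limsup_{n\to\infty}\frac n{k_n}J_{n,k_n}(f)\ge c,\qquad
\liminf_{n\to\infty}\sqrt{k_n}\,J_{n,k_n}(f)\ge c,
\]
and consequently
\[
\limsup_{n\to\infty}\,n^{1/3}J_{n,k_n}(f)\ge c .
\]
\end{itemize}
\end{thm}

\begin{remark}
Part (ii) covers all sequences $k_n\sim n^a$ with $0<a<1$, including those of \cite{bnn24}. We do not claim it for irregular or data-driven sequences. A classical bound of this kind is the $n^{-2/5}$ bound of \cite{penrod84} for univariate estimators with fixed bandwidth and nonnegative kernel. That bound is overcome by kernels of higher order, which give the rate $n^{-s/(2s+p)}$ for smooth densities with light tails. Theorem \ref{tlow} holds for kernels of every order. It shows that when $s>p$, the $k$-NN estimator attains this rate for no density at all.
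\end{remark}

\noindent The last theorem shows that the exponent $1/3$ is exact in every dimension.

\begin{thm}\label{tup}
Under Assumptions \ref{adini}, \ref{aorder} and \ref{asmooth}, for $3\le k\le n$,
\[
J_{n,k}(f)\le C\left(\frac1{\sqrt k}+\E\min\left\{1,\Big(\frac{k}{n\,m(X)}\Big)^{s/p}\right\}\right),
\]
where $C$ depends only on $K$ and $s$. In particular, let $f(x)$ be proportional to $(1+\|x\|^2)^{-(p+\alpha)/2}$, with any $\alpha>0$. If $s>p$ and $k_n\sim n^{2/3}$, then $J_{n,k_n}(f)=O(n^{-1/3})$. If $s<p$ and $k_n\sim n^{2s/(2s+p)}$, then $J_{n,k_n}(f)=O(n^{-s/(2s+p)})$.
\end{thm}

\section{Proofs of the theorems}\label{proofs}

We begin with four lemmas. The last two are needed only for Theorem \ref{tlow}.

\subsection{Preliminary results}

Mollifiers with variable radius, and their bounds in $L^1$, have been studied in analysis; see \cite{chu20,hpr20}. The first lemma uses a change of variables of the kind familiar there. The $k$-NN radius is a borderline case: its gradient has norm exactly one, so the Jacobian can degenerate at the edge of the ball.

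\begin{lem}\label{ljac}
Let $X_1,\dots,X_n$ be distinct, let $2\le k\le n$, and let $\psi\ge0$ be a Borel function vanishing off $\BB$. For each $i$,
\begin{equation}\label{jac}
\int_{\R^p}R^{-p}\psi(U_i)\big(1-\langle U_i,V\rangle\big)\,dx=\int\psi ,
\end{equation}
and
\begin{equation}\label{mass}
\int_{\R^p}R^{-p}\psi(U_i)\,dx\le\Lambda(\psi).
\end{equation}
\end{lem}

\noindent\textbf{Proof.} The function $R$ is $1$-Lipschitz, and it is bounded away from zero because $k\ge2$. For $u\in\BB$, the equation $U_i(x)=u$ reads $x=X_i-R(x)u$. Its right side is a contraction in $x$, so it has exactly one solution. Hence $U_i$ is a locally Lipschitz bijection from the open set
\[
\Omega_i=\{x:\|X_i-x\|<R(x)\}
\]
onto $\BB$. Almost everywhere $\nabla R=-V$, so the derivative of $U_i$ is $-R^{-1}(I_p-U_iV^{\top})$. On $\Omega_i$ its determinant has absolute value $R^{-p}(1-\langle U_i,V\rangle)$. The change of variables formula for injective locally Lipschitz maps \cite[Section 3.3]{evans92} gives \eqref{jac}. Since $1-\langle U_i,V\rangle\ge1-\|U_i\|$, applying \eqref{jac} to $\psi(u)/(1-\|u\|)$ gives \eqref{mass}.\hfill$\square$

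\bigskip

For an integrable $\phi\ge0$ and $0<t<\int\phi$, let $\rho_t(x)$ be the smallest $h$ such that $\int_{\B(x,h)}\phi=t$. The function $\rho_t$ is positive and $1$-Lipschitz, and it tends to infinity with $\|x\|$. For a bounded kernel we put
\[
T_t\phi(x)=\int K(u)\,\phi\big(x+\rho_t(x)u\big)\,du .
\]
The next lemma collects standard facts; see \cite{mack79}.

\begin{lem}\label{lcond}
Fix $x$, and put $W=\mu(\B(x,R(x)))$ and $Z=(k-1)/(nW)$. Then $W$ has the $\mathrm{Beta}(k,n-k+1)$ law, and $R(x)=\rho_W(x)$ almost surely, where $\rho$ is computed from $f$. For $k\ge3$,
\[
\E W\le k/n,\qquad\mathrm{Var}\,W\le k/n^2,\qquad\E Z=1,\qquad\mathrm{Var}\,Z\le1/(k-2).
\]
Given $R(x)$, the $k-1$ observations in $\B(x,R(x))$ form an i.i.d. sample from $\mu$ conditioned on this ball. Likewise, the $n-k$ observations outside its closure form an i.i.d. sample from $\mu$ conditioned on the complement. If $K$ is bounded and vanishes off $\BB$, then
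\begin{equation}\label{cond}
\E\big(\widehat f_{n,k}(x)\,\big|\,R(x)\big)=Z\,T_Wf(x).
\end{equation}
\end{lem}

\noindent\textbf{Proof.} The distribution function $h\mapsto\mu(\B(x,h))$ of $\|X-x\|$ is continuous, with quantile function $t\mapsto\rho_t(x)$. So $W$ is the $k$th of $n$ uniform order statistics, and the moments are those of the beta law. The conditional laws follow from independence, on conditioning on the $k$th neighbor and on the indices of the closer points. Each inner point has conditional mean $\E(K(U_i)|R)=R^pT_Wf(x)/W$, which gives \eqref{cond}.\hfill$\square$

\bigskip

The passage from a mean value property to differential equations, with which the next proof starts, is classical \cite{friedman62,zalcman73}. We combine it with a test function modeled on Hopf's barrier, to obtain a doubling inequality that holds up to the boundary.

\begin{lem}\label{ldouble}
Let the kernel $K$ vanish off $\BB$. There is $D\ge1$, depending only on $K$, with the following property. Let $\eta>0$, and let $\phi\ge0$ be continuous on $\B(0,1+2\eta)$ and satisfy
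\begin{equation}\label{mvp}
\phi(x)=\int K(u)\phi(x+hu)\,du
\end{equation}
whenever $\|x\|<1+\eta$ and $0<h<\eta$. Then $\int_\BB\phi\le D\int_{\B(0,1/2)}\phi$.
\end{lem}

\noindent\textbf{Proof.} Put $P_\ell(\xi)=\int K(u)\langle u,\xi\rangle^\ell du$ for $\ell\ge1$. For $\chi\in C_c^\infty(\B(0,1+\eta))$ and $0\le h<\eta$, \eqref{mvp} gives
\[
\int\phi\chi=\int\phi(y)\int K(u)\chi(y-hu)\,du\,dy .
\]
Differentiating $\ell$ times at $h=0$, we get $\int\phi\,P_\ell(\partial)\chi=0$.

The $P_\ell$ have no common real zero $\xi\ne0$. At such a zero we would have $\int K(u)e^{ih\langle u,\xi\rangle}du=1$ for all $h$, contrary to the Riemann--Lebesgue lemma. By compactness, finitely many of them, say $P_1,\dots,P_{\ell_0}$, have no common zero on $\Sp$. Put $q=2\,(\ell_0!)$ and $P=\sum_{\ell\le\ell_0}P_\ell^{\,q/\ell}$. This polynomial is homogeneous of even degree $q$, it satisfies $a:=\min_\Sp P>0$, and
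\begin{equation}\label{weak}
\int\phi\,P(\partial)\chi=0 .
\end{equation}
By mollification, \eqref{weak} also holds for
\[
\chi(x)=H(\|x\|^2),\qquad H(z)=(1-z)_+^q\,e^{-\lambda z},\qquad\lambda\ge1,
\]
since this function belongs to $W^{q,\infty}(\R^p)$ and is supported in $\overline\BB$. On $\BB$ the chain rule gives
\[
P(\partial)\chi(x)=P(2x)H^{(q)}(\|x\|^2)+\sum_{i<q}c_i(x)H^{(i)}(\|x\|^2),
\]
with polynomials $c_i$ that do not depend on $\lambda$. Let $b=\sup_\BB\sum_i|c_i|$.

On $[0,1)$ we have $(-1)^iH^{(i)}(z)=e^{-\lambda z}\pi_i(1-z)$, where $\pi_0(w)=w^q$ and $\pi_{i+1}=\lambda\pi_i+\pi_i'$. These polynomials have nonnegative coefficients, and $\pi_q(0)=q!$. Therefore $H^{(q)}\ge q!\,e^{-\lambda}$, and $|H^{(i)}|\le H^{(q)}/\lambda$ for $i<q$. Taking $\lambda=\max(1,2b/a)$, we obtain
\[
P(\partial)\chi(x)\ge\tfrac a2\,q!\,e^{-\lambda}\qquad\text{for }1/2\le\|x\|<1 .
\]
As $P(\partial)\chi$ is bounded on $\B(0,1/2)$ and $\phi\ge0$, the assertion follows from \eqref{weak}.\hfill$\square$

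\bigskip

The last lemma is the core of the lower bound. In it, $T_t\phi_j$ and $\rho_t^j$ are computed from $\phi_j$.

\begin{lem}\label{lcore}
Under Assumption \ref{asign}, there is no sequence of integrable functions $\phi_j\ge0$ with $\int\phi_j\to\infty$ that has the following property: for every $t>0$ there are numbers $t_j\to t$ and $a_j\to1$ such that
\begin{equation}\label{repro}
\|a_jT_{t_j}\phi_j-\phi_j\|_1\to0 .
\end{equation}
\end{lem}

\noindent\textbf{Proof.} Suppose that such a sequence exists. We may assume $\int\phi_j>1$. Let $\nu_j$ be the measure with density $\phi_j$, and let $D$ be given by Lemma \ref{ldouble}. We look at a smallest ball of mass one on which doubling fails, and pass to the limit there.

\smallskip
\noindent\emph{Step 1: normalization.} Call $x$ \emph{bad} for $\nu_j$ if
\[
\nu_j\big(\B(x,\rho_1^j(x)/2)\big)\le1/(2D).
\]
The bad set is closed. It contains all points of large norm, because $\rho_1^j(x)\le\|x\|+\rho_1^j(0)$ and $\nu_j$ is finite. So $\rho_1^j$ attains its minimum $h_j>0$ over the bad set, at some point $y_j$. Replacing $\phi_j(x)$ by $h_j^p\phi_j(y_j+h_jx)$ preserves the hypotheses. We may therefore assume that
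\begin{equation}\label{norm}
\nu_j(\BB)=1,\qquad\nu_j(\B(0,1/2))\le1/(2D),
\end{equation}
and that no point $x$ with $\rho_1^j(x)<1$ is bad.

\smallskip
\noindent\emph{Step 2: the mass is bounded on a larger ball.} Suppose that $\nu_j(\B(0,1+\eta))\to\infty$ for every $\eta>0$. The shell $\{1\le\|y\|<1+\eta\}$ is covered by finitely many balls of radius $2\eta$ centered on $\Sp$. For large $j$, one of them has mass at least one. Hence there are $z_j\in\Sp$ with $\rho_1^j(z_j)\to0$.

Fix an integer $N>2D$, and let $\delta\in\{5^{-1},\dots,5^{-N}\}$. For large $j$, the point $x=(1-\delta)z_j$ satisfies $\rho_1^j(x)\le4\delta/3<1$. It is not bad, so $\nu_j(\B(x,2\delta/3))>1/(2D)$. This ball lies in $\{\delta/3<1-\|y\|<5\delta/3\}$. These $N$ shells are disjoint subsets of $\BB$, which contradicts $\nu_j(\BB)=1$.

After passing to a subsequence, we thus have $\nu_j(\B(0,1+4\eta))\le M$ for some $\eta>0$ and $M<\infty$. Let $Q$ be the closed ball with center $0$ and radius $1+3\eta$.

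\smallskip
\noindent\emph{Step 3: a continuous limit.} Apply the hypothesis with $t=M+1$. For large $j$ we have $\rho_{t_j}^j\ge\eta$ on $Q$, and so $|T_{t_j}\phi_j|\le\|K\|_\infty t_j\eta^{-p}$ on $Q$. Let $x,x'\in Q$ be at distance $\delta$, with radii $\rho$ and $\rho'$. The set $\B(x,\rho)\cup\B(x',\rho')$ has mass at most $2t_j$. Since $|\rho-\rho'|\le\delta$, each of its points $y$ satisfies
\[
\big\|(y-x)/\rho-(y-x')/\rho'\big\|\le2\delta/\eta .
\]
Writing $\omega_K$ for the modulus of continuity of $K$, we get
\[
|T_{t_j}\phi_j(x)-T_{t_j}\phi_j(x')|\le t_j\big(p\|K\|_\infty\eta^{-p-1}\delta+2\eta^{-p}\omega_K(2\delta/\eta)\big).
\]
By the Arzel\`a--Ascoli theorem and \eqref{repro}, a further subsequence of $(\phi_j)$ converges in $L^1(Q)$ to a continuous function $\phi\ge0$. By \eqref{norm},
\begin{equation}\label{limit}
\int_\BB\phi=1,\qquad\int_{\B(0,1/2)}\phi\le1/(2D).
\end{equation}

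\smallskip
\noindent\emph{Step 4: the mean value property at regular radii.} Let $\|x\|<1+2\eta$, and put $I_x(h)=\int_{\B(x,h)}\phi$ for $0<h<\eta$. Call $h$ \emph{regular} if the nondecreasing function $I_x$ takes the value $I_x(h)$ only once. We claim that \eqref{mvp} holds for every regular $h$.

Take $t_j$ and $a_j$ corresponding to $t=I_x(h)>0$. Then $a_jT_{t_j}\phi_j\to\phi$ in $L^1(Q)$. So the infimum of $|a_jT_{t_j}\phi_j-\phi|$ over any fixed neighborhood of $x$ tends to zero. We can therefore choose $x_j\to x$ with $T_{t_j}\phi_j(x_j)\to\phi(x)$.

For $0<h'<\eta$ we have $\nu_j(\B(x_j,h'))\to I_x(h')$. This limit is less than $t$ if $h'<h$ and greater than $t$ if $h'>h$. Hence $\rho_j:=\rho_{t_j}^j(x_j)\to h$, and
\[
T_{t_j}\phi_j(x_j)=\rho_j^{-p}\int K\Big(\frac{y-x_j}{\rho_j}\Big)\phi_j(y)\,dy\longrightarrow\int K(u)\phi(x+hu)\,du .
\]
This proves the claim.

\smallskip
\noindent\emph{Step 5: all radii are regular.} Let $d(x)$ be the distance from $x$ to $\{y\in Q:\phi(y)>0\}$. It is continuous, and it vanishes somewhere in $\BB$. Suppose that it is not identically zero on $\B(0,1+2\eta)$. Then $0<d(x)<\eta$ at some point $x$ of this ball, and $\phi(x)=0$.

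The continuous function $I_x$ vanishes at $d(x)$ and is positive beyond it. It therefore takes uncountably many values between $d(x)$ and $\min(\eta,d(x)/\theta)$. A monotone function takes only countably many values more than once, so this open interval contains a regular $h$. The function $u\mapsto\phi(x+hu)$ vanishes for $\|u\|\le\theta$ and has positive integral over $\BB$. By Assumption \ref{asign}, the right side of \eqref{mvp} is not zero. This contradicts Step 4.

Thus $\{\phi>0\}$ is dense in $\B(0,1+2\eta)$. It follows that $I_x$ is strictly increasing whenever $\|x\|<1+\eta$. By Step 4, $\phi$ satisfies the hypothesis of Lemma \ref{ldouble}. Then \eqref{limit} gives $1\le1/2$, a contradiction.\hfill$\square$

\subsection{Proof of Theorem \ref{tmass}}

The function $\widetilde f_{n,k}$ is nonnegative, since $\|V\|=1$ and only terms with $\|U_i\|<1$ contribute. Its integral is one by \eqref{jac}. The upper bound follows from \eqref{mass}.

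For the lower bound, the sets
\[
C_i=\{u\in\BB:\langle u,X_\ell-X_i\rangle\ge0\text{ for all }\ell\le n\}
\]
cover $\BB$. We have $V=U_i+(X_{(k)}-X_i)/R$. So, when $U_i(x)\in C_i$,
\[
1-\langle U_i,V\rangle\le1-\|U_i\|^2\le2(1-\|U_i\|).
\]
Applying \eqref{jac} to $\mathds1_{C_i}(u)K(u)/(2(1-\|u\|))$ gives
\[
\int R^{-p}K(U_i)\,dx\ge\frac12\int_{C_i}\frac{K(u)}{1-\|u\|}\,du .
\]
It remains to sum over $i$ and divide by $n$. The normalization of $K$ was not used for this bound.

\subsection{Proof of Theorem \ref{tcons}}

A superscript $\psi$ on an estimator means that $K$ is replaced by $\psi$.

\medskip
\noindent Proof of (i): Call a sequence of random variables $\xi_n\ge0$ \emph{negligible} if, for each $\varepsilon>0$, there is $c>0$ with $P(\xi_n>\varepsilon)\le e^{-cn}$ for large $n$. Finite sums of negligible sequences are negligible. We prove that
\begin{equation}\label{bounded}
\|\widehat g_n-g\|_1\text{ is negligible whenever }|Y|\le M<\infty .
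\end{equation}
Part (i) is the case $Y=1$.

\smallskip
\noindent\emph{Step 1: bandwidths of order $h_n=(k_n/n)^{1/p}$.} For a bounded, compactly supported $\psi$, put
\[
S_n^\psi(x)=\frac1{k_n}\sum_{i=1}^nY_i\,\psi\Big(\frac{X_i-x}{h_n}\Big).
\]
Then $\|S_n^\psi-g\int\psi\|_1$ is negligible. For $Y=1$ this is the theorem of \cite{devroye83}; we recall a short argument. By continuity of translations in $L^1$, we have $\E S_n^\psi\to g\int\psi$ and $q_n:=\int|\psi(u)|f(\cdot+h_nu)\,du\to q:=\|\psi\|_1f$ in $L^1$. With $\delta_n=\|\psi\|_\infty/k_n$,
\[
\E|S_n^\psi-\E S_n^\psi|\le2M\min\big(q_n,\sqrt{\delta_nq_n}\big)\le2M\Big(|q_n-q|+\min\big(q,\sqrt{\delta_nq}\big)\Big).
\]
The integral of the right side tends to zero by dominated convergence. Changing one observation changes the $L^1$ error by at most $2M\|\psi\|_1/n$, so McDiarmid's bounded differences inequality gives negligibility.

Now let $\psi$ also be continuous. Fix $L>1$, and put $\psi_\lambda(z)=\lambda^{-p}\psi(z/\lambda)$ for $\lambda\in[1/L,L]$. Let $A_n=\{x:h_n/L\le R(x)\le Lh_n\}$. On $A_n$ we have $\widehat g_n^\psi(x)=S_n^{\psi_\lambda}(x)$ with $\lambda=R(x)/h_n$. If $\lambda_1,\dots,\lambda_N$ is a $\delta$-net of $[1/L,L]$, it follows that
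\[
\int_{A_n}\Big|\widehat g_n^\psi-g\!\int\!\psi\Big|\le\sum_{j=1}^N\Big\|S_n^{\psi_{\lambda_j}}-g\!\int\!\psi\Big\|_1+M\int\sup_{|\lambda-\lambda'|\le\delta}|\psi_\lambda(z)-\psi_{\lambda'}(z)|\,dz .
\]
The last term is deterministic and tends to zero with $\delta$. Hence
\begin{equation}\label{bulk}
\int_{A_n}\Big|\widehat g_n^\psi-g\!\int\!\psi\Big|\quad\text{and}\quad\int_{A_n}\Big|\widehat f_n^\psi-f\!\int\!\psi\Big|\quad\text{are negligible.}
\end{equation}

\smallskip
\noindent\emph{Step 2: the measure of $A_n^c$.} Let $w_\lambda(x)$ be the number of observations in $\B(x,\lambda h_n)$, divided by $v_p\lambda^pk_n$. By Step 1, $\|w_\lambda-f\|_1$ is negligible. If $R(x)>Lh_n$, then $w_L(x)<1/(v_pL^p)$. If $R(x)<h_n/L$, then $w_{1/L}(x)\ge L^p/v_p$. With $F_L=\{2/(v_pL^p)\le f\le L^p/(2v_p)\}$, we obtain
\begin{equation}\label{anc}
\mu(A_n^c)\le\mu(F_L^c)+2\|w_L-f\|_1+\|w_{1/L}-f\|_1 .
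\end{equation}
Note that $\mu(F_L^c)\to0$ as $L\to\infty$.

\smallskip
\noindent\emph{Step 3: the estimator on $A_n^c$.} Let $K_0$ be continuous with compact support in $\BB$, and put
\[
\psi(u)=\frac{|K_0(u)|+|K_0(-u)|}{1-\|u\|}\,\mathds1_\BB(u),\qquad\psi^{(\ell)}(u)=u_\ell\,\psi(u).
\]
These functions are continuous, and $\int\psi^{(\ell)}=0$ because $\psi$ is even. Almost everywhere,
\[
|\widehat g_n^{K_0}|\le M\widetilde f_n^\psi,\qquad\widetilde f_n^\psi=\widehat f_n^\psi-\sum_{\ell=1}^pV_\ell\,\widehat f_n^{\psi^{(\ell)}}.
\]
By \eqref{bulk}, $\xi_n=\int_{A_n}|\widetilde f_n^\psi-f\int\psi|$ is negligible. The exact identity \eqref{jac} now controls the rest of the space:
\[
\int_{A_n^c}\widetilde f_n^\psi=\int\psi-\int_{A_n}\widetilde f_n^\psi\le\mu(A_n^c)\int\psi+\xi_n .
\]
Using $|g|\le Mf$, \eqref{bulk} and \eqref{anc}, we see that $\|\widehat g_n^{K_0}-g\int K_0\|_1$ is at most $M(1+\int\psi)\mu(F_L^c)$ plus a negligible sequence. Since $L$ is arbitrary, it is negligible.

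\smallskip
\noindent\emph{Step 4: general kernels.} Given $\varepsilon>0$, Assumption \ref{adini} allows us to choose $K_0$ as in Step 3 with $\Lambda(K-K_0)\le\varepsilon$. By \eqref{mass},
\[
\|\widehat g_n-g\|_1\le\Big\|\widehat g_n^{K_0}-g\!\int\!K_0\Big\|_1+2M\varepsilon .
\]
This proves \eqref{bounded}. Almost sure convergence follows from the Borel--Cantelli lemma.

\medskip
\noindent Proof of (ii): The lower bound of Theorem \ref{tmass}, applied to $K\mathds1_\BB$, shows that $\Lambda(K)<\infty$.

Next, fix a sample of distinct points. For $\sigma$-almost every $\omega\in\Sp$, the numbers $\langle X_i,\omega\rangle$ are distinct. Let $j=j(\omega)$ be the index of the $k$th smallest. At $x=X_j-t\omega$,
\[
\|X_i-x\|^2-t^2=2t\langle X_i-X_j,\omega\rangle+\|X_i-X_j\|^2 .
\]
So $R(x)=t$ and $U_j(x)=\omega$ for all $t$ larger than some $t(\omega)>0$. Integrating the $j$th term of $\widehat f_n$ in polar coordinates around $X_j$, and summing over $j$, we get
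\[
\int\widehat f_n\ge\frac1n\int_\Sp K(\omega)\int_{t(\omega)}^\infty\frac{dt}t\,d\sigma(\omega).
\]
Hence $K=0$ $\sigma$-almost everywhere on $\Sp$.

Suppose finally that $K\ge K_0=a\mathds1_A$, where $a>0$ and $A\subset\{\|u\|>1\}$ is bounded and has positive measure. Let $f$ be uniform on $\BB$. The function $G(x,h)=\int K_0(u)f(x+hu)\,du$ is continuous for $h>0$. For $u\in A$, the open set $\{x:\|x\|>1,\ x+(\|x\|-1)u\in\BB\}$ contains $-(1+d)u/\|u\|$ for small $d>0$. By Fubini's theorem, there is therefore a compact set $Q\subset\{\|x\|>1\}$ with $\int_QG(x,\|x\|-1)\,dx>0$.

For $x\in Q$, Lemma \ref{lcond} shows that $R(x)\to\|x\|-1$ in probability and that
\[
\E\widehat f_n^{K_0}(x)\ge(1-k_n/n)\,\E G(x,R(x)).
\]
By Fatou's lemma, $\liminf\E\int_Q\widehat f_n^{K_0}>0$. The variables $\int_Q\widehat f_n^{K_0}$ are uniformly bounded, since $R(x)\ge\|x\|-1$. So they do not tend to zero in probability. As they are at most $\|\widehat f_n-f\|_1$, this contradicts the hypothesis.

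For the last assertion, fix any density and any $x$. The directions $(X_i-x)/\|X_i-x\|$ have densities with respect to $\sigma$. Given $R(x)$, the observations beyond the $k$th neighbor have Lebesgue densities. Thus almost surely $K(U_i(x))=0$ whenever $\|U_i(x)\|\ge1$, and Fubini's theorem concludes.

\subsection{Proof of Theorem \ref{treg}}

Apply \eqref{bounded} to $Y\mathds1_{\{|Y|\le M\}}$. By \eqref{mass}, the remaining part of $\widehat g_n$ has $L^1$ norm at most $\Lambda(K)\,n^{-1}\sum_{i\le n}|Y_i|\mathds1_{\{|Y_i|>M\}}$. The strong law of large numbers gives, almost surely,
\[
\limsup_{n\to\infty}\|\widehat g_n-g\|_1\le(\Lambda(K)+1)\,\E\big(|Y|\mathds1_{\{|Y|>M\}}\big).
\]
Letting $M\to\infty$ along the integers proves the first assertion.

Now fix an outcome for which $\widehat f_n\to f$ and $\widehat g_n\to g$ in $L^1$. Every subsequence has a further subsequence along which both converge almost everywhere. Along it, $\widehat r_n\to r$ $\mu$-almost everywhere. Dominated convergence gives the other two assertions, since $|\widehat r_n|\le M$ when $K\ge0$ and $|Y|\le M$.

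\subsection{Proof of Theorem \ref{tlow}}

We first show that the following situation is impossible.
\begin{itemize}
\item[$(*)$] There are densities $f_j$ and positive numbers $\varepsilon_j\to0$ such that, for every $t>0$, there are integers $\ell_j\le n_j$ with
\[
\ell_j\to\infty,\qquad\ell_j/n_j\sim t\varepsilon_j,\qquad J_{n_j,\ell_j}(f_j)=o(\varepsilon_j).
\]
\end{itemize}
Assume $(*)$ and fix $t$. The law of $W$ in Lemma \ref{lcond} does not depend on $x$. By \eqref{cond}, Jensen's inequality and Fubini's theorem,
\[
J_{n_j,\ell_j}(f_j)\ge\E\|Z\,T_Wf_j-f_j\|_1,
\]
where $W$ is now a single $\mathrm{Beta}(\ell_j,n_j-\ell_j+1)$ variable and $Z=(\ell_j-1)/(n_jW)$. With probability at least $1/2$, the norm on the right is at most $2J_{n_j,\ell_j}(f_j)$. With probability at least $3/4$, we have $|Z-1|\le2/\sqrt{\ell_j-2}$. Choose a value $w_j\in(0,1)$ of $W$ for which both hold, and let $a_j$ be the corresponding value of $Z$. Then $a_j\to1$ and $t_j:=w_j/\varepsilon_j\to t$. The functions $\phi_j=f_j/\varepsilon_j$ satisfy $\int\phi_j\to\infty$ and
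\[
\|a_jT_{t_j}\phi_j-\phi_j\|_1=\varepsilon_j^{-1}\|a_jT_{w_j}f_j-f_j\|_1\to0 .
\]
Since $t$ is arbitrary, this contradicts Lemma \ref{lcore}.

\medskip
\noindent Proof of (i): Suppose that the assertion fails for $\kappa=j^2$, for every $j$. Then there are $f_j$, $k_j\ge2$ and $n_j\ge j^2k_j$ such that $J_{n_j,\ell}(f_j)<k_j/n_j$ for all $k_j\le\ell\le j^2k_j$. This gives $(*)$, with $\varepsilon_j=jk_j/n_j$ and $\ell_j=\lceil tjk_j\rceil$ for large $j$.

\medskip
\noindent Proof of (ii): Suppose that the first inequality holds for no $c>0$. For each $j\ge2$ there are then a density $f_j$, a sequence $(k_n)$ as in (ii), and an index $n_0$, all depending on $j$, such that $u_n=k_n/n$ satisfies
\[
J_{n,k_n}(f_j)\le u_n/j,\qquad k_n\ge j,\qquad u_{n+1}\ge(1-1/j)u_n\qquad(n\ge n_0).
\]
Put $\varepsilon_j=u_{n_0}/j$. Given $t>0$ and $j>t$, let $n_j$ be the first $n>n_0$ with $u_n\le t\varepsilon_j$, and let $\ell_j=k_{n_j}$. Then $(1-1/j)t\varepsilon_j\le\ell_j/n_j\le t\varepsilon_j$ and $J_{n_j,\ell_j}(f_j)\le t\varepsilon_j/j$. This is again $(*)$, so the first inequality holds for some $c>0$.

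For the second inequality, let $x$ be a Lebesgue point of $f$ with $f(x)>0$, and write $k=k_n$. By Lemma \ref{lcond}, $R(x)\to0$ and $k/(nR(x)^p)\to v_pf(x)$ in probability. Given $R(x)=h$, the variable $nh^p\widehat f_n(x)$ is a sum of $k-1$ independent copies of $K(\zeta)$, where $\zeta$ has density proportional to $f(x+hu)$ on $\BB$. As $h\to0$, this density tends in $L^1$ to the uniform one. So the variance $\gamma(h)^2$ of $K(\zeta)$ tends to a number $\gamma^2$ depending only on $K$. It is positive, because $K$ is not constant on $\BB$.

Conditionally, the centered sum $S$ satisfies
\[
\E S^2=(k-1)\gamma(h)^2,\qquad\E S^4\le3k^2\gamma(h)^4+16k\|K\|_\infty^4 .
\]
For every real $a$, the inequality $|a|\le\E|S-a|$ and H\"older's inequality give
\[
2\,\E|S-a|\ge\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}.
\]
Fatou's lemma then yields
\[
\liminf_{n\to\infty}\sqrt{k_n}\,\E|\widehat f_n(x)-f(x)|\ge\frac{v_p\gamma}{2\sqrt3}\,f(x).
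\]
Integrating in $x$, again by Fatou's lemma, proves the second inequality, after decreasing $c$ if necessary. The third follows from $nJ^3=(nJ/k)(\sqrt kJ)^2$.

\subsection{Proof of Theorem \ref{tup}}

Put $t=k/n$ and $A=\{x:m(x)\ge6t/v_p\}$. In the proof of the general bound, $C$ denotes constants depending only on $K$ and $s$.

\smallskip
\noindent\emph{The error on $A$.} Fix $x\in A$, and omit it from the notation. By Assumption \ref{asmooth}, $\mu(\B(x,\tau))\ge3t$, and
\begin{equation}\label{vol}
\tfrac12v_pfR^p\le W\le2v_pfR^p\qquad\text{if }R<\tau .
\end{equation}
On the event $\{W\le2t\}$ we thus have $R<\tau$ and $(R/\tau)^p\le4t/(v_pm)$. Taylor's formula and Assumption \ref{aorder} give $|T_Wf-f|\le Cf\,(t/m)^{s/p}$. By Lemma \ref{lcond} and \eqref{vol}, the conditional standard deviation of $\widehat f_{n,k}$ is at most
\[
\|K\|_\infty\sqrt{k-1}/(nR^p)\le CfZ/\sqrt k .
\]
Hence, by \eqref{cond}, on this event
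\[
\E\big(|\widehat f_{n,k}-f|\,\big|\,R\big)\le f\,\Big(|Z-1|+CZ(t/m)^{s/p}+CZ/\sqrt k\Big).
\]
The event $\{W>2t\}$ has probability at most $1/k$, by Chebyshev's inequality. On it $fR^p\ge t/v_p$, by \eqref{vol} if $R<\tau$ and by the definition of $A$ otherwise. So $|\widehat f_{n,k}|\le\|K\|_\infty v_pf$ there. Using the moments of $Z$, we obtain
\begin{equation}\label{inside}
\E|\widehat f_{n,k}(x)-f(x)|\le Cf(x)\Big(k^{-1/2}+(t/m(x))^{s/p}\Big),\qquad x\in A .
\end{equation}

\smallskip
\noindent\emph{The error off $A$.} The $i$th term of $\widehat f_{n,k}$ vanishes off $\Omega_i$. By \eqref{mass},
\[
\E\int_{A^c}|\widehat f_{n,k}|\le\Lambda(K)\,P(\Omega_1\not\subset A).
\]
Put $L=4^{p+2}/v_p$. Condition on $X_1=z$ with $m(z)\ge Lt$, and let $\delta=\tau(z)/2$. If $\|x-z\|\le\delta$, then $m(x)\ge2^{-p-1}m(z)$, so $x\in A$.

Fix a $1/2$-net $\omega_1,\dots,\omega_N$ of $\Sp$, and let $B_\ell=\B(z+\delta\omega_\ell,\delta/2)$. Then $\mu(B_\ell)\ge v_p4^{-p}m(z)/2\ge8t$. The number of observations in $B_\ell$ is binomial with mean at least $4k$. By Chebyshev's inequality, it is less than $k$ with probability at most $1/k$.

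Suppose that $x\in\Omega_1$ and $\|x-z\|>\delta$, and put $\omega=(x-z)/\|x-z\|$. For some $\ell$,
\[
B_\ell\subset\B(z+\delta\omega,\delta)\subset\B(x,\|x-z\|)\subset\B(x,R(x)),
\]
so $B_\ell$ contains fewer than $k$ observations. It follows that $P(\Omega_1\not\subset A)\le P(m(X)<Lt)+N/k$. As $\mu(A^c)\le P(m(X)<Lt)$, we get
\begin{equation}\label{outside}
\E\int_{A^c}|\widehat f_{n,k}-f|\le C\big(P(m(X)<Lt)+1/k\big).
\end{equation}
Both $\mathds1_A\,(t/m)^{s/p}$ and $\mathds1_{\{m<Lt\}}$ are at most $C\min\{1,(t/m)^{s/p}\}$. So \eqref{inside} and \eqref{outside} prove the general bound.

\smallskip
\noindent\emph{The example.} Let $f(x)$ be proportional to $(1+\|x\|^2)^{-(p+\alpha)/2}$. Its derivatives of order $s$ are $O(f(x)(1+\|x\|)^{-s})$. So Assumption \ref{asmooth} holds with $\tau(x)=\varepsilon(1+\|x\|)$ for a small $\varepsilon>0$. Then $m(x)$ has the exact order $(1+\|x\|)^{-\alpha}$, and $P(m(X)\le v)\le C'v$ for all $v>0$. Therefore
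\[
\E\min\big\{1,(t/m(X))^{s/p}\big\}\le\int_0^1\min\big(1,C'tz^{-p/s}\big)\,dz .
\]
This is $O(t)$ if $s>p$ and $O(t^{s/p})$ if $s<p$. The stated choices of $k_n$ give the two rates.

\end{document}
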